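# Strongly Convergent Forward-Backward Algorithms Using Negative Inertia for Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract :** We show that the relaxed inertial forward-backward algorithm can be made strongly convergent through its scalar parameters alone, without a projection, viscosity or correction term. One explicit sequence of inertial parameters of alternating sign, used with relaxations that are summable over every second step, gives strong convergence for every averaged mapping with a fixed point. The residual of the even iterates is $O(1/k)$. With a linesearch and random signs, we obtain almost sure strong convergence for every solvable convex problem whose smooth part is continuously differentiable on the whole space. Negative inertia cannot be avoided. We construct a convex function on $\ell^2$ with Lipschitz gradient and a unique minimizer for which, from an open dense set of starting points, the iterates stay away from the minimizer for all nonnegative inertial parameters and all real stepsizes.

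**Keywords :** forward-backward algorithm; negative inertia; linesearch; strong convergence; Hilbert space.

**2020 Mathematics Subject Classification :** 47J26; 65K05; 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the convex minimization problem

$$\min_{x\in H}\ F(x):=f(x)+g(x), \tag{1.1}$$

where $f:H\to\mathbb R$ is convex and differentiable and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Its solution set $\Omega$ is the fixed point set of

$$J(x,\alpha):=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$$

for every $\alpha>0$. The forward-backward algorithm $x^{k+1}=J(x^k,\alpha_k)$ converges weakly under standard assumptions [1]. The examples of Güler [2] and Hundal [3], which followed Baillon's example for the subgradient flow [4], show that it need not converge strongly.

The usual remedies add a step that refers to a fixed point of reference, called an anchor. In 1967, Halpern [5] introduced the iteration

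$$y^{n+1}=a_{n+1}u+(1-a_{n+1})Ty^n \tag{1.2}$$

for a nonexpansive mapping $T$. If $T$ has a fixed point and $a_n=1/(n+1)$, it converges strongly to the fixed point nearest to $u$ [6]. The hybrid method of Nakajo and Takahashi [7] and the shrinking method of Takahashi, Takeuchi and Kubota [8] instead project $x^0$ onto outer approximations of the solution set.

In 2016, Bello Cruz and Nghia [9] chose the stepsizes by the following rule, which needs no Lipschitz constant.

**Linesearch 1.1.** *Fix $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Given $y$ and $\sigma>0$, let $\operatorname{LS}(y,\sigma)$ be the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that*

$$\alpha\|\nabla f(J(y,\alpha))-\nabla f(y)\|\le\delta\|J(y,\alpha)-y\|. \tag{1.3}$$

They proved weak convergence. In 2019, Kankam, Pholasa and Cholamjiak [10] combined this rule with the hybrid method.

**Algorithm 1.1.** *Take $x^0\in\operatorname{dom}g$. Given $x^k$, set $\alpha_k=\operatorname{LS}(x^k,\sigma)$, $y^k=J(x^k,\alpha_k)$ and $x^{k+1}=P_{C_k\cap Q_k}(x^0)$, where*

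$$C_k=\{x\in\operatorname{dom}g:\|y^k-x\|\le\|x^k-x\|\},\qquad Q_k=\{x\in\operatorname{dom}g:\langle x-x^k,x^0-x^k\rangle\le0\}.$$

They showed that this algorithm and its shrinking version converge strongly to $P_\Omega(x^0)$. Their assumptions include uniform continuity of $\nabla f$ on bounded subsets of $\operatorname{dom}g$ and $\inf_k\alpha_k>0$.

It is natural to ask whether the added step is necessary, or whether a better choice of parameters would do the same work. We study this question for the relaxed inertial scheme

$$x^{-1}=x^0,\qquad w^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\lambda_k)w^k+\lambda_kT_kw^k. \tag{1.4}$$

For $T_k=J(\cdot,\alpha_k)$, it contains the forward-backward algorithm with any linesearch, Nesterov's method [11], FISTA [12] and the method of Attouch and Cabot [13]. For a fixed nonexpansive $T_k=T$, it is the inertial Mann iteration [14]. Strongly convergent variants have been obtained by adding a projection or an anchor [15, 16].

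Recently, FISTA was shown to converge weakly [17, 18]. Bauschke and Tung [19] then constructed a problem on which (1.4), with $\alpha_k=\lambda_k=1$, fails to converge strongly for every sequence $\beta_k\ge0$.

In this paper, we show that the answer depends on the sign of the inertia.

1. There are explicit sequences $(\beta_k)$ and $(\lambda_k)$ for which (1.4) converges strongly for every averaged mapping with a fixed point. The even iterates have residual $O(1/k)$ (Theorem 3.2).
2. With Linesearch 1.1 and random signs in the inertial parameters, (1.4) converges strongly with probability one whenever $\Omega\ne\emptyset$ and $\nabla f$ is continuous on $H$. No uniform continuity and no lower bound on the stepsizes are needed (Theorem 3.4).
3. On one smooth problem, and from an open dense set of starting points, no choice of $\beta_k\ge0$ and of real $\alpha_k,\lambda_k$ gives strong convergence to the solution (Theorem 4.4). Parameter sequences that work for all problems must have infinitely many negative $\beta_k$ (Corollary 4.5).

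In the first two results, the relaxations of the even steps are zero or summable, and the limit need not be $P_\Omega(x^0)$.

Our algorithms store an anchor in a small oscillation of the iterates. The closest earlier idea is the rewriting of (1.2) as an inertial method with an additional correction term; see Kim [20] and Tran-Dinh [21]. Scheme (1.4) has no such term. Each step therefore displaces the stored anchor, and these displacements are in general not summable. We arrange for them to cancel. Our energy function is the one used for (1.2) by Lieder [22] and Diakonikolas [23]. Negative inertia and negative stepsizes have been used for a different purpose in min-max problems [24, 25].

Our counterexample is a chain of planar blocks, as in [2–4]. Its new feature is an exact convex conservation law, which makes the size and sign of the steps irrelevant.

Section 2 collects the tools. Section 3 contains the algorithms and their convergence theorems. Section 4 gives the counterexample, and Section 5 concludes the paper.

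## 2 Preliminaries

We write $t_+=\max\{t,0\}$ and $F_*=\min F$. The projection onto a nonempty closed convex set $C$ satisfies

$$\langle u-P_Cu,\ x-P_Cu\rangle\le0\qquad\text{for all }x\in C. \tag{2.1}$$

**Definition 2.1.** A mapping $T:H\to H$ is *averaged with modulus* $\kappa\in(0,1]$ if $D=I-T$ satisfies

$$2\langle Dx-Dy,x-y\rangle\ge(1+\kappa)\|Dx-Dy\|^2\qquad\text{for all }x,y\in H. \tag{2.2}$$

Such a mapping is nonexpansive. If $S$ is nonexpansive, then $(I+S)/2$ is averaged with modulus $1$.

**Fact 2.2.** [26]

(i) *If $T$ is nonexpansive, $y^n\rightharpoonup y$ and $y^n-Ty^n\to0$, then $Ty=y$.*

(ii) *If $\nabla f$ is $L$-Lipschitz and $0<\alpha<2/L$, then $J(\cdot,\alpha)$ is averaged.*

(iii) *For every $y\in H$, the quotient $\|J(y,\alpha)-y\|/\alpha$ is nonincreasing in $\alpha$, and $J(y,\alpha)\to P_{\overline{\operatorname{dom}}\,g}(y)$ as $\alpha\downarrow0$.*

Part (iii) consists of standard properties of the resolvent of $\partial g+\nabla f(y)$. The definition of the proximal operator also gives, for $z=J(y,\alpha)$,

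$$\frac{y-z}{\alpha}+\nabla f(z)-\nabla f(y)\in\partial F(z). \tag{2.3}$$

**Lemma 2.3.** (cf. [27]) *Let $s_n\ge0$ and $s_{n+1}\le(1-b_n)s_n+b_nt_n$, where $b_n\in[0,1]$ and $\sum b_n=\infty$. If $\limsup t_n\le t$ with $t\ge0$, then $\limsup s_n\le t$.*

The next lemma is proved in [9, 10] for $y\in\operatorname{dom}g$. We need it for every $y\in H$.

**Lemma 2.4.** *Let $\nabla f$ be continuous on $H$. Then Linesearch 1.1 terminates for every $y\in H$. If $\alpha$ satisfies (1.3) and $z=J(y,\alpha)$, then for all $x\in\operatorname{dom}g$,*

$$\|z-x\|^2+2\alpha\,(F(z)-F(x))+(1-2\delta)\|y-z\|^2\le\|y-x\|^2. \tag{2.4}$$

*Proof.* If $J(y,\sigma)=y$, the first trial is accepted. Otherwise, by Fact 2.2(iii), $\|J(y,\alpha)-y\|/\alpha$ is bounded away from zero for $\alpha\le\sigma$. Let $\alpha\downarrow0$. If $y\in\overline{\operatorname{dom}}\,g$, the gradient difference in (1.3) tends to zero. If not, it stays bounded while the quotient tends to infinity. In both cases (1.3) holds for small $\alpha$.

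The subgradient inequalities for $g$ at $z$ and for $f$ at $y$ give

$$F(x)-F(z)\ge\frac1\alpha\langle y-z,x-z\rangle+\big[f(y)+\langle\nabla f(y),z-y\rangle-f(z)\big].$$

The bracket is at least $\langle\nabla f(y)-\nabla f(z),z-y\rangle\ge-\delta\|y-z\|^2/\alpha$. Expanding the first inner product yields (2.4). □

**Fact 2.5.** [28] *Let $(u^n)$ be a square integrable martingale in $H$ and let $x\in H$. Then*

$$\mathbb E\max_{n\le N}\|u^n-x\|^2\le4\Big(\mathbb E\|u^0-x\|^2+\sum_{n<N}\mathbb E\|u^{n+1}-u^n\|^2\Big).$$

*If $\sup_n\mathbb E\|u^n\|^2<\infty$, then $(u^n)$ converges strongly with probability one.*

## 3 Main Results

Both algorithms are built from numbers $a_n$ and $c_n$ such that

$$a_0=1,\qquad 0<a_n\le\frac1{n+1},\qquad |c_n|=\big(\lfloor n/2\rfloor+2\big)^{1/3}.$$

Since $|c_n|>1$ for all $n$ and $a_n|c_n|<1$ for $n\ge1$, the numbers

$$r_n=\frac{1+a_nc_n}{1+c_n}$$

are well defined and nonzero. Moreover, $r_0=1$ and $r_nc_n\to1$. The inertial parameters are

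$$\beta_0=0,\qquad \beta_{2n+1}=-\frac{1-a_n}{1+a_nc_n},\qquad \beta_{2n+2}=-(1+c_n)\,r_{n+1}\qquad(n\ge0). \tag{3.1}$$

Thus $\beta_{2n+1}\to-1$ and $|\beta_{2n}|\to1$.

For the analysis only, we introduce

$$y^n=w^{2n+1},\qquad z^n=x^{2n+2},\qquad d^n=y^n-z^n,\qquad u^n=x^{2n}+\frac{x^{2n+1}-x^{2n}}{r_n},$$

with $z^{-1}=x^0$. The point $u^n$ is the stored anchor.

**Lemma 3.1.** *Let $(x^k)$ satisfy (1.4) and (3.1), and put $\zeta^n=(x^{2n+3}-w^{2n+2})/r_{n+1}$. Then*

$$y^n=a_nu^n+(1-a_n)z^{n-1},\qquad u^{n+1}=u^n+c_nd^n+\zeta^n, \tag{3.2}$$

$$x^{2n+1}=y^n+\frac{u^n-y^n}{1+c_n},\qquad w^{2n+2}=z^n+r_{n+1}(u^n+c_nd^n-z^n). \tag{3.3}$$

*If a point $x_*$ satisfies $\|z^n-x_*\|\le\|y^n-x_*\|$ for all $n$, then*

$$\|z^n-x_*\|\le\|y^n-x_*\|\le\max_{j\le n}\|u^j-x_*\|. \tag{3.4}$$

*Proof.* We have $x^{2n+1}-x^{2n}=r_n(u^n-x^{2n})$ and $1+\beta_{2n+1}=a_n/r_n$. This gives the first identity in (3.2). The first identity in (3.3) follows because $r_n-a_n=(1-a_n)/(1+c_n)$. Hence

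$$x^{2n+2}-x^{2n+1}=-d^n-\frac{u^n-y^n}{1+c_n}=-\frac{u^n+c_nd^n-z^n}{1+c_n}.$$

Multiplying by $\beta_{2n+2}$ gives the formula for $w^{2n+2}$. The formula for $u^{n+1}$ then follows from its definition. Finally, (3.4) follows from (3.2) by induction, since $y^0=u^0$. □

In the first algorithm, all parameters are fixed in advance and do not depend on $T$.

**Algorithm 3.1.**

*(step 0) Choose $x^0\in H$ and set $x^{-1}=x^0$ and $k=0$. Define $(\beta_k)$ by (3.1) with*

$$a_n=\frac1{n+1},\qquad c_n=(-1)^n\big(\lfloor n/2\rfloor+2\big)^{1/3}.$$

*Take $\lambda_{2n+1}=1$, and take $\lambda_{2n}\in[0,1]$ with $\sum_n\lambda_{2n}<\infty$.*

*(step 1) Set $w^k=x^k+\beta_k(x^k-x^{k-1})$.*

*(step 2) Set $x^{k+1}=(1-\lambda_k)w^k+\lambda_kTw^k$.*

*(step 3) Increase $k$ by one and return to (step 1).*

**Theorem 3.2.** *Let $T:H\to H$ be averaged with modulus $\kappa$ and let $\operatorname{Fix}T\ne\emptyset$. Then the sequence $(x^k)$ generated by Algorithm 3.1 converges strongly to a fixed point of $T$. Moreover,*

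$$\|x^{2n}-Tx^{2n}\|\le\frac{C\operatorname{dist}(x^0,\operatorname{Fix}T)}{n}\qquad(n\ge1), \tag{3.5}$$

*where $C$ depends only on $\kappa$ and $(\lambda_{2n})$.*

*In particular, let $\Omega\neq\emptyset$, let $\nabla f$ be $L$-Lipschitz and let $T=J(\cdot,\alpha)$ with $0<\alpha<2/L$. Then $(x^k)$ converges strongly to a point of $\Omega$ and $F(x^{2n})-F_*=o(1/n)$.*

*Proof.* Here $z^n=Ty^n$ and $d^n=(I-T)y^n$. Let $x_*=P_{\operatorname{Fix}T}(x^0)$, so that (3.4) holds. Put

$$\xi_n=(n+1)\|d^{n+1}-d^n\|,\qquad \gamma_n=\frac{|c_n|}{n+1},$$

$$M_N=\max\Big\{\max_{n\le N}\|u^n-x_*\|,\ \max_{n\le N}(n+1)\|d^n\|,\ \Big(\sum_{n<N}\xi_n^2\Big)^{1/2}\Big\}.$$

Note that $\gamma_n\le2$ and $\sum\gamma_n^2<\infty$. The proof has four steps.

**Step 1.** *An energy inequality.* Define

$$E_n=n(n+1)\|d^n\|^2+2(n+1)\langle d^n,y^n-u^n\rangle.$$

By (3.2),

$$y^{n+1}-y^n=\frac{u^{n+1}-y^{n+1}}{n+1}-d^n=\frac{u^{n+1}-y^n-(n+1)d^n}{n+2}.$$

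Pair the first expression with $d^{n+1}$ and the second with $d^n$. This gives

$$\begin{aligned}2(n+1)(n+2)\langle d^{n+1}-d^n,y^{n+1}-y^n\rangle={}&(n+1)(n+2)\|d^{n+1}-d^n\|^2+E_n-E_{n+1}\\&-2(n+1)\langle d^n,u^{n+1}-u^n\rangle.\end{aligned}$$

From (2.2) and (3.2), we obtain

$$E_{n+1}+\kappa\xi_n^2\le E_n-2(n+1)c_n\|d^n\|^2-2(n+1)\langle d^n,\zeta^n\rangle. \tag{3.6}$$

Inequality (2.2) also gives $2\langle d^n,y^n-x_*\rangle\ge\|d^n\|^2$. Together with Young's inequality and (3.4), this yields

$$\tfrac12(n+1)^2\|d^n\|^2-2\|u^n-x_*\|^2\le E_n\le5M_n^2. \tag{3.7}$$

**Step 2.** *Cancellation.* We show that there are numbers $\Gamma_m\to0$, depending only on $(\lambda_{2n})$, such that for even $m$ and all $N\ge m$,

$$\|u^N-u^m\|\le\Gamma_mM_N,\qquad E_N+\kappa\sum_{n=m}^{N-1}\xi_n^2\le E_m+\Gamma_mM_N^2. \tag{3.8}$$

By (3.3) and (3.4), $\|w^{2n+2}-z^n\|\le4|r_{n+1}|M_n$. Also $\|z^n-Tz^n\|\le\|d^n\|\le M_n/(n+1)$. Since $I-T$ is $2$-Lipschitz,

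$$\|\zeta^n\|\le\lambda_{2n+2}\Big(8+\frac1{(n+1)|r_{n+1}|}\Big)M_n\le K\lambda_{2n+2}M_n$$

with an absolute constant $K$.

Group the indices $m,\dots,N-1$ into pairs $n,n+1$ with $n$ even. In each pair $c_{n+1}=-c_n$. Therefore

$$\|c_nd^n+c_{n+1}d^{n+1}\|=\gamma_n\xi_n$$

and

$$\begin{aligned}\big|(n+1)c_n\|d^n\|^2+(n+2)c_{n+1}\|d^{n+1}\|^2\big|&\le|c_n|\big(\xi_n(\|d^n\|+\|d^{n+1}\|)+\|d^{n+1}\|^2\big)\\&\le2\gamma_n\xi_nM_N+\gamma_n^2M_N^2.\end{aligned}$$

If the last index $n$ is unpaired, its terms satisfy $\|c_nd^n\|\le\gamma_nM_N$ and $(n+1)|c_n|\|d^n\|^2\le\gamma_nM_N^2$.

Put $G_m=(\sum_{n\ge m}\gamma_n^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\sum_{n=m}^{N-1}\gamma_n\xi_n\le G_mM_N$. Summing the second identity in (3.2) and inequality (3.6), we get (3.8) with

$$\Gamma_m=6G_m+2G_m^2+2K\sum_{n\ge m}\lambda_{2n+2}.$$

**Step 3.** *$(M_N)$ is bounded and $(u^n)$ converges.* Let $m$ be even with $\Gamma_m\le1$. By (3.7) and (3.8), for $N\ge m$,

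$$\|u^N-x_*\|^2\le2M_m^2+2\Gamma_mM_N^2,$$

$$\tfrac12(N+1)^2\|d^N\|^2+\kappa\sum_{n=m}^{N-1}\xi_n^2\le9M_m^2+5\Gamma_mM_N^2.$$

The right-hand sides are nondecreasing in $N$, so

$$M_N^2\le\frac{20}\kappa\big(M_m^2+\Gamma_mM_N^2\big).$$

Fix an even $m$ with $\Gamma_m\le\kappa/40$. Then

$$\sup_NM_N^2\le\frac{40}{\kappa}M_m^2. \tag{3.9}$$

Every iteration satisfies

$$\|x^{k+1}-x_*\|\le\|w^k-x_*\|\le(1+2|\beta_k|)\max\{\|x^k-x_*\|,\|x^{k-1}-x_*\|\}.$$

Hence $M_m\le K_m\|x^0-x_*\|$, where $K_m$ depends only on $m$. Since $\|x^{2n}-Tx^{2n}\|\le\|d^{n-1}\|$, this proves (3.5). By (3.8) and (3.9), $(u^n)$ is a Cauchy sequence. Let $u$ be its limit.

**Step 4.** *$x^k\to\bar x:=P_{\operatorname{Fix}T}(u)$.* The sequence $(y^n)$ is bounded and $d^n\to0$. Its weak cluster points lie in $\operatorname{Fix}T$ by Fact 2.2(i). Thus (2.1) gives $\limsup\langle u^n-\bar x,y^n-\bar x\rangle\le0$. From (3.2),

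$$\|y^{n+1}-\bar x\|^2\le(1-a_{n+1})\|y^n-\bar x\|^2+2a_{n+1}\langle u^{n+1}-\bar x,y^{n+1}-\bar x\rangle.$$

By Lemma 2.3, $y^n\to\bar x$, and so $x^{2n+2}=Ty^n\to\bar x$. Since $|c_n|\to\infty$, (3.3) gives $x^{2n+1}\to\bar x$.

For $T=J(\cdot,\alpha)$, we apply Fact 2.2(ii). By (2.3),

$$F(z^n)-F_*\le(\alpha^{-1}+L)\|d^n\|\,\|z^n-\bar x\|=o(1/n).\qquad\square$$

**Remark 3.3.** (i) Taking $T=(I+S)/2$ amounts to halving the relaxations. So the inertial Mann iteration, with one fixed choice of parameters, converges strongly for every nonexpansive $S:H\to H$ with a fixed point. For this class, the order $1/n$ in (3.5) is optimal among methods that move in the span of the computed residuals [29].

(ii) The limit can be brought arbitrarily close to $P_{\operatorname{Fix}T}(x^0)$. Take $\lambda_{2n}=0$ for all $n$, and replace $c_n$ by $0$ for $n<m$, where $m$ is even and $\Gamma_m\le\kappa/40$. The identities of Lemma 3.1 remain valid, and $u^m=x^0$. Since $E_0=0$, (3.6) and (3.7) give $M_m^2\le4\|x^0-x_*\|^2/\kappa$. By (3.8) and (3.9),

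$$\|\bar x-P_{\operatorname{Fix}T}(x^0)\|\le\|u-x^0\|\le13\,\kappa^{-1}\Gamma_m\operatorname{dist}(x^0,\operatorname{Fix}T).$$

We now remove the Lipschitz condition and assume only the following.

(A1) $g$ is proper, lower semicontinuous and convex, and $\Omega\ne\emptyset$.

(A2) $f$ is convex and continuously Fréchet differentiable on $H$.

The mappings $J(\cdot,\alpha)$ need no longer be nonexpansive, so consecutive residuals need not be close. We obtain the cancellation from random signs instead.

**Algorithm 3.2.**

*(step 0) Choose $x^0\in H$, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Set $x^{-1}=x^0$, $\alpha_{-1}=A_{-1}=\sigma$ and $n=0$.*

*(step 1) Draw $\varepsilon_n\in\{-1,1\}$ uniformly and independently of the earlier signs. Set*

$$a_n=\frac{\alpha_{n-1}}{A_{n-1}},\qquad c_n=\varepsilon_n\big(\lfloor n/2\rfloor+2\big)^{1/3},$$

*and define $\beta_{2n}$ and $\beta_{2n+1}$ by (3.1).*

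*(step 2) Set*

$$x^{2n+1}=x^{2n}+\beta_{2n}(x^{2n}-x^{2n-1}),\qquad y^n=x^{2n+1}+\beta_{2n+1}(x^{2n+1}-x^{2n}).$$

*(step 3) Compute $\alpha_n=\operatorname{LS}(y^n,\alpha_{n-1})$, $x^{2n+2}=J(y^n,\alpha_n)$ and $A_n=A_{n-1}+\alpha_n$.*

*(step 4) Increase $n$ by one and return to (step 1).*

This is (1.4) with $\lambda_{2n}=0$ and $\lambda_{2n+1}=1$. The stepsizes are nonincreasing, so $a_n\le1/(n+1)$.

**Theorem 3.4.** *Assume (A1) and (A2). With probability one, the sequence $(x^k)$ generated by Algorithm 3.2 converges strongly to a point of $\Omega$, and*

$$\alpha_n\big(F(x^{2n+2})-F_*\big)=o(1/n).$$

*If $\nabla f$ is also locally Lipschitz, then with probability one $(\alpha_n)$ is eventually constant and $F(x^{2n})-F_*=o(1/n)$.*

*Proof.* Lemma 3.1 applies with $\zeta^n=0$. Fix $x_*\in\Omega$. By (2.4), the bound (3.4) holds. Put

$$\kappa=1-2\delta,\qquad R_n=\max_{j\le n}\|u^j-x_*\|,\qquad \Phi_n=2\alpha_n(F(z^n)-F_*).$$

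The proof has five steps.

**Step 1.** *A weighted bound on the residuals.* Let $n\ge1$ and $b\in[0,1]$. Apply (2.4) at $y^n$ with $x=bx_*+(1-b)z^{n-1}$. The convexity of $F$ and $\alpha_n\le\alpha_{n-1}$ give

$$\Phi_n+\kappa\|d^n\|^2\le(1-b)\Phi_{n-1}+\|a_n(u^n-x_*)+(b-a_n)(z^{n-1}-x_*)\|^2. \tag{3.10}$$

For $b=1/(n+1)\ge a_n$, the last term is at most $R_n^2/(n+1)^2$. Also $\Phi_0+\kappa\|d^0\|^2\le R_0^2$. Multiply by $(n+1)^{2/3}$, use $n(n+1)^{-1/3}\le n^{2/3}$, and sum. Since $c_n^2\le2(n+1)^{2/3}$, we get

$$\sum_{n\le N}c_n^2\|d^n\|^2\le\frac2\kappa\sum_{n\le N}(n+1)^{-4/3}R_n^2. \tag{3.11}$$

**Step 2.** *$(u^n)$ converges with probability one.* By (3.2) and induction, $u^n$, $y^n$, $\alpha_n$ and $z^n$ are functions of $\varepsilon_0,\dots,\varepsilon_{n-1}$ only. In particular, each takes finitely many values. Hence $u^{n+1}=u^n+c_nd^n$ defines a square integrable martingale with $u^0=x^0$. By Fact 2.5 and (3.11),

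$$\mathbb ER_{N+1}^2\le4\|x^0-x_*\|^2+\frac8\kappa\sum_{n\le N}(n+1)^{-4/3}\,\mathbb ER_n^2.$$

The discrete Gronwall inequality gives $\sup_N\mathbb ER_N^2<\infty$. So $(u^n)$ converges with probability one.

From now on, fix a sequence of signs for which $u^n\to u$. Then $(y^n)$ and $(z^n)$ are bounded by (3.4).

**Step 3.** *If $\sum\alpha_n=\infty$, then $y^n$ and $z^n$ converge to $\bar x=P_\Omega(u)$.* Put

$$t_n=\langle u^{n+1}-\bar x,z^n-\bar x\rangle-A_n(F(z^n)-F_*).$$

Suppose that $t_n\ge t>0$ along a subsequence. Along it, $A_n(F(z^n)-F_*)$ is bounded, so $F(z^n)\to F_*$. A further subsequence of $(z^n)$ then converges weakly to a point of $\Omega$, which contradicts (2.1). Thus $\limsup t_n\le0$.

Write $a=a_{n+1}=\alpha_n/A_n$. Expanding (3.2) and using (2.4), we find

$$\|y^{n+1}-\bar x\|^2\le(1-a)\|y^n-\bar x\|^2+a\big[2(1-a)t_n+a\|u^{n+1}-\bar x\|^2\big].$$

Since $\prod_{n\le N}(1-a_{n+1})=\sigma/A_N\to0$, we have $\sum a_n=\infty$. Lemma 2.3 gives $y^n\to\bar x$, and (2.4) gives $z^n\to\bar x$.

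**Step 4.** *If $\sum\alpha_n<\infty$, then $y^n$ and $z^n$ converge to a point of $\Omega$.* Take a ball containing $x_*$ and all $u^n,y^n,z^n$. Since $a_{n+1}\le\alpha_n/\sigma$, (3.2) and (2.4) provide a constant $K$ such that

$$\|z^{n+1}-x\|^2+2\alpha_{n+1}(F(z^{n+1})-F(x))\le\|z^n-x\|^2+K\alpha_n$$

for all $x\in\operatorname{dom}g$ in this ball. Put $\tau_m=\sum_{n\ge m}\alpha_n$. The choice $x=x_*$ gives $\sum\Phi_n<\infty$. The choice $x=z^m$ gives

$$\sup_{n\ge m}\|z^n-z^m\|^2\le K\tau_m+2\tau_m(F(z^m)-F_*). \tag{3.12}$$

Every tail of $\sum\alpha_m/\tau_m$ is at least $1$, so this series diverges. Hence $\sum\Phi_n<\infty$ forces $\liminf\tau_m(F(z^m)-F_*)=0$. By (3.12), $(z^n)$ is a Cauchy sequence. Let $\bar x$ be its limit. Then $y^n\to\bar x$ by (3.2).

Since $\alpha_n\to0$, the trial $\hat\alpha_n=\alpha_n/\theta$ is rejected for infinitely many $n$. For these $n$, put $\hat z^n=J(y^n,\hat\alpha_n)$. Fact 2.2(iii) gives $\|\hat z^n-y^n\|\le\|d^n\|/\theta\to0$. By the continuity of $\nabla f$ at $\bar x$,

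$$\frac{\delta\|\hat z^n-y^n\|}{\hat\alpha_n}<\|\nabla f(\hat z^n)-\nabla f(y^n)\|\to0. \tag{3.13}$$

By (2.3), there are subgradients of $F$ at $\hat z^n$ that tend to zero. The graph of $\partial F$ is closed, so $\bar x\in\Omega$.

**Step 5.** *The whole sequence and the rate.* In both cases, (3.3) gives $x^{2n+1}-y^n\to0$. Hence $x^k\to\bar x$.

Inequality (3.10) holds for every sequence of signs and every point of $\Omega$. Fix $q\ge2$ and apply it with $x_*=\bar x$ and $b=q/(n+1)$. With $B=\|u-\bar x\|^2+1$, we get for large $n$

$$(n+1)\Phi_n\le\Big(1-\frac{q-1}n\Big)n\Phi_{n-1}+\frac Bn.$$

Lemma 2.3 gives $\limsup(n+1)\Phi_n\le B/(q-1)$. Since $q$ is arbitrary, $\Phi_n=o(1/n)$.

Finally, let $\nabla f$ be $L$-Lipschitz near $\bar x$. If infinitely many trials were rejected, then $\alpha_n\to0$, while (3.13) would give $\hat\alpha_n>\delta/L$ for all large such $n$. So $(\alpha_n)$ is eventually constant. □

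## 4 A Counterexample for Nonnegative Inertia

In this section, we show that the negative inertial parameters used above cannot be replaced by any choice of stepsizes. We begin with a pair of convex functions in the plane whose gradients are orthogonal.

Fix $\varphi\in(0,\pi/4)$ and put $\bar\omega=\pi/2-\varphi$. For $(r,t)\in\mathbb R^2$, define

$$\rho(r,t)=\max_{0\le\omega\le\bar\omega}e^{-\omega\tan\varphi}(r\sin\omega+t\cos\omega)_+,\qquad \eta(r,t)=\max_{0\le\omega\le\bar\omega}e^{\omega\cot\varphi}(r\cos\omega-t\sin\omega)_+.$$

Both functions are nonnegative and sublinear, and $\rho$ is nondecreasing in each variable. Also $\rho(r,t)\ge t_+$, $\eta(r,t)\ge r_+$, and $\eta(0,t)>0$ for $t<0$. We write $|\cdot|$ for the Euclidean norm.

**Lemma 4.1.** *The function $\eta^2$ is convex and has a Lipschitz gradient. For $r\ge0$ and $t\in\mathbb R$, the following hold.*

(i) *There is $(p_1,p_2)\in\partial\rho(r,t)$ with $p_1\ge0$ that is orthogonal to $\nabla(\eta^2)(r,t)$.*

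(ii) *If $r\le t\tan\varphi$, then $\rho(r,t)=t$.*

(iii) *$0\le|(r,t_+)|-\rho(r,t)\le3\varphi\,|(r,t)|$.*

(iv) *If $\rho(r,t)>0$ and $r'\le r$, then $\eta(r',t)\le C_\varphi r$, where $C_\varphi=e^{\bar\omega\cot\varphi}(1+\cot\varphi)$.*

*Proof.* Write $(r,t)=R(\sin\psi,\cos\psi)$ with $0\le\psi\le2\pi$. Before taking positive parts, the two expressions being maximized are

$$Re^{-\omega\tan\varphi}\cos(\psi-\omega)\qquad\text{and}\qquad Re^{\omega\cot\varphi}\sin(\psi-\omega).$$

For $R>0$, both derivatives in $\omega$ are positive multiples of $\sin(\psi-\omega-\varphi)$. So, for $0\le\psi\le\pi$, both maxima are attained at the same point

$$\omega_*=\min\{(\psi-\varphi)_+,\bar\omega\}. \tag{4.1}$$

For $r\le0$, the expression defining $\eta$ vanishes if $t\ge0$ and is nondecreasing in $\omega$ if $t<0$. Hence $\eta=R\,\chi(\psi)$, where

$$\chi(\psi)=\begin{cases}\sin\psi,&0\le\psi\le\varphi,\\ e^{(\psi-\varphi)\cot\varphi}\sin\varphi,&\varphi\le\psi\le\pi/2,\\ e^{\bar\omega\cot\varphi}(\sin(\psi-\bar\omega))_+,&\pi/2\le\psi\le2\pi.\end{cases}$$

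The periodic function $\chi^2$ is $C^1$ and piecewise smooth. Therefore $\eta^2=R^2\chi^2$ is $C^1$ and has a bounded Hessian off finitely many rays, so its gradient is Lipschitz. It is convex because $\eta$ is convex and nonnegative.

(i) If $\rho(r,t)=0$, take $(p_1,p_2)=0$. Otherwise take $e^{-\omega_*\tan\varphi}(\sin\omega_*,\cos\omega_*)$. By (4.1), $\nabla(\eta^2)(r,t)$ is a multiple of $(\cos\omega_*,-\sin\omega_*)$.

(ii) In this case $\omega_*=0$.

(iii) We have $|(r,t_+)|=\max_{0\le\omega\le\pi/2}(r\sin\omega+t\cos\omega)$, which gives the first inequality. Each unit vector $(\sin\omega,\cos\omega)$ in this maximum lies within $\varphi+\frac\pi2\tan\varphi\le3\varphi$ of one of the vectors defining $\rho$. This gives the second.

(iv) For some $\omega\le\bar\omega$ we have $r\sin\omega+t\cos\omega>0$, so $-t\le r\cot\varphi$. Insert this bound and $r'\le r$ in the definition of $\eta$. □

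The next lemma joins two smooth functions in such a way that the second has no effect where it is small compared with the first.

**Lemma 4.2.** *Let $0<\nu\le\frac12$. Let $h_1,h_2:H\to[0,\infty)$ be convex, with gradients that are Lipschitz with constants $L_1$ and $L_2$. Define*

$$h=h_1\vee_\nu h_2:=\max_{0\le q\le1}\big\{(1-2\nu(1-q))h_1+(1-q^2)h_2\big\}.$$

*Then $h$ is convex, $\max\{h_1,h_2\}\le h\le h_1+h_2$, and*

$$\nabla h=(1-2\nu(1-q))\nabla h_1+(1-q^2)\nabla h_2, \tag{4.2}$$

*with $q=\nu h_1/h_2$ where $h_2>\nu h_1$, and $q=1$ elsewhere. Moreover, $\nabla h$ is Lipschitz with constant $L=(1+8\nu)L_1+9L_2$.*

*Proof.* Both coefficients lie in $[0,1]$. This gives convexity and the upper bound. The lower bound follows from $q=1$ and $q=0$.

Where $h_1+h_2>0$, the stated $q$ is the unique maximizer and is locally Lipschitz, and (4.2) follows by differentiation. Where $h_1=h_2=0$, all three gradients vanish because $0\le h\le h_1+h_2$. In particular, $\nabla h$ is continuous.

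Restrict the functions to a line parametrized by arc length. Since $h_i\ge0$, we have $(h_i')^2\le2L_ih_i$. On $\{h_1+h_2>0\}$, the derivative $h'$ is locally Lipschitz, and almost everywhere

$$h''\le L_1+L_2+2q'(\nu h_1'-qh_2').$$

The last term vanishes almost everywhere on $\{q=1\}$. On $\{q<1\}$, it equals

$$\frac{2(\nu h_1'-qh_2')^2}{h_2}\le\frac{8\nu^2L_1h_1+8L_2h_2}{h_2}\le8\nu L_1+8L_2.$$

The set $\{h_1+h_2=0\}$ is an interval, possibly empty, on which $h'=0$. Thus $h'$ is $L$-Lipschitz on every line, and

$$h(x+v)\le h(x)+\langle\nabla h(x),v\rangle+\tfrac L2\|v\|^2.$$

For a differentiable convex function, this is equivalent to $\nabla h$ being $L$-Lipschitz [26, Theorem 18.15]. □

Now let $H=\ell^2$, with standard basis $(e_n)_{n\ge0}$. For $x=(x_n)$, let $x_+$ be the sequence of positive parts.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$, there are a convex function $f:\ell^2\to\mathbb R$ with $1$-Lipschitz gradient and unique minimizer $0$, and a continuous sublinear function $V:\ell^2\to[0,\infty)$, with the following properties.*

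(i) *$\|x_+\|-\varepsilon\|x\|\le V(x)\le\|x_+\|$ for all $x$, and $\{V>0\}$ is open and dense.*

(ii) *For every $x$, there is $p\in\partial V(x)$ with $\langle p,\nabla f(x)\rangle=0$.*

*Proof.* Put $\varphi_n=\varepsilon2^{-n}/6$. Let $\rho_n$, $\eta_n$ and $C_n$ be the objects of Lemma 4.1 for $\varphi=\varphi_n$. The proof has three steps.

**Step 1.** *Construction of $V$.* Define

$$V_0(x)=(x_0)_+,\qquad V_{n+1}(x)=\rho_n(V_n(x),x_{n+1}).$$

Each $V_n$ is nonnegative and sublinear, and $V_n(x)\ge x_n$. Let $W_n(x)=(\sum_{j\le n}(x_j)_+^2)^{1/2}$. Then $W_0=V_0$, and Lemma 4.1(iii) gives by induction

$$0\le W_{n+1}-V_{n+1}\le W_n-V_n+3\varphi_n\|x\|.$$

Since $3\sum\varphi_n=\varepsilon$, the difference $W_n(x)-V_n(x)$ converges to a number in $[0,\varepsilon\|x\|]$. So $V=\lim V_n$ exists and satisfies the bounds in (i). It is sublinear and at most $\|\cdot\|$, hence continuous.

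Suppose that $x_n>0$ and $x_j=0$ for $j>n$. Then Lemma 4.1(iii) gives $V(x)\ge x_n\prod_{j\ge n}(1-3\varphi_j)>0$. Such points are dense, which proves (i).

**Step 2.** *Construction of $f$.* Put $\nu_n=2^{-n-1}$ and define

$$f_0(x)=(-x_0)_+^2,\qquad b_n(x)=\mu_n\eta_n(x_n,x_{n+1})^2,\qquad f_{n+1}=f_n\vee_{\nu_n}b_n.$$

Here $(\mu_n)$ is a decreasing positive sequence, chosen so that $\nabla b_n$ is $2^{-n}$-Lipschitz and

$$\mu_nC_n^2\le\frac{\nu_n\mu_{n-1}}n\sin^2\varphi_{n-1}\qquad(n\ge1). \tag{4.3}$$

By Lemma 4.2, $\nabla f_n$ is $L_n$-Lipschitz, where $L_0=2$ and $L_{n+1}=(1+8\nu_n)L_n+9\cdot2^{-n}$. These constants are bounded. All the gradients vanish at $0$, so (4.2) gives

$$\|\nabla f_{n+1}(x)-\nabla f_n(x)\|\le(2\nu_nL_n+2^{-n})\|x\|.$$

Hence $f_n$ and $\nabla f_n$ converge, uniformly on bounded sets, to a convex function $f$ and its Lipschitz gradient.

We have $f(0)=0$, $f\ge f_0$ and $f\ge b_n$. If $f(x)=0$, then $x_0\ge0$ and $\eta_n(x_n,x_{n+1})=0$ for all $n$. The latter gives $x_n\le0$, and it gives $x_{n+1}\ge0$ whenever $x_n=0$. By induction $x=0$, so $0$ is the only minimizer.

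For later use, note that for $n\ge1$,

$$f_n(x)\ge\max_{j<n}b_j(x)\ge\mu_{n-1}\max_{j<n}(x_j)_+^2\ge\frac{\mu_{n-1}}nV_{n-1}(x)^2. \tag{4.4}$$

**Step 3.** *Orthogonality.* Fix $x$. We construct $p^n\in\partial V_n(x)$ with $\langle p^n,\nabla f_n(x)\rangle=0$. Take $p^0=e_0$ if $x_0>0$, and $p^0=0$ otherwise.

Suppose that $p^n$ is given. If $V_{n+1}(x)=0$, take $p^{n+1}=0$. Otherwise, let $(p_1,p_2)$ be given by Lemma 4.1(i) at $(V_n(x),x_{n+1})$. Since $p_1\ge0$,

$$p^{n+1}:=p_1p^n+p_2e_{n+1}\in\partial V_{n+1}(x).$$

The function $f_n$ does not depend on $x_{n+1}$, so $p^{n+1}$ is orthogonal to $\nabla f_n(x)$. If $b_n(x)\le\nu_nf_n(x)$, then $\nabla f_{n+1}(x)=\nabla f_n(x)$ by (4.2), and we are done.

Assume therefore that $b_n(x)>\nu_nf_n(x)$. Lemma 4.1(iv), with $r=V_n(x)$ and $r'=x_n$, gives

$$\nu_nf_n(x)<b_n(x)\le\mu_nC_n^2V_n(x)^2. \tag{4.5}$$

We claim that $V_n$ coincides with the $n$th coordinate near $x$. For $n=0$, this holds because (4.5) gives $V_0(x)>0$. For $n\ge1$, (4.3)–(4.5) give

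$$V_{n-1}(x)<V_n(x)\sin\varphi_{n-1}.$$

Since $V_n(x)^2\le V_{n-1}(x)^2+(x_n)_+^2$, it follows that $V_{n-1}(x)<x_n\tan\varphi_{n-1}$. This strict inequality persists near $x$, so the claim follows from Lemma 4.1(ii).

Consequently $V_n(x)=x_n$ and $p^n=e_n$. By the choice of $(p_1,p_2)$, the vector $p^{n+1}$ is orthogonal to $\nabla b_n(x)$. By (4.2), it is orthogonal to $\nabla f_{n+1}(x)$. This completes the induction.

Each $V_n$ is $1$-Lipschitz, so $\|p^n\|\le1$. Let $p$ be a weak cluster point of $(p^n)$. The pointwise convergence of $V_n$ gives $p\in\partial V(x)$. The strong convergence $\nabla f_n(x)\to\nabla f(x)$ gives $\langle p,\nabla f(x)\rangle=0$. Dividing $f$ by $\sup L_n$ finishes the proof. □

We apply this function to the scheme

$$x^{-1}=x^0,\qquad x^{k+1}=x^k+\beta_k(x^k-x^{k-1})-\alpha_k\nabla f\big(x^k+\beta_k'(x^k-x^{k-1})\big). \tag{4.6}$$

For $\beta_k'=\beta_k$, this is (1.4) with $g=0$ and with $\lambda_k$ absorbed into $\alpha_k$. For $\beta_k'=0$, it is the heavy ball method.

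**Theorem 4.4.** *Let $f$ and $V$ be as in Theorem 4.3. For all $\alpha_k\in\mathbb R$ and all $\beta_k\ge\beta_k'\ge0$, the sequence (4.6) satisfies*

$$\|x^k\|\ge V(x^0)\qquad(k\ge0).$$

*Thus, for $x^0$ in an open dense set, no subsequence converges strongly to the minimizer. If $x^0$ has nonnegative coordinates, then $\|x^k\|\ge(1-\varepsilon)\|x^0\|$ for all $k$.*

*Proof.* Suppose that $V(x^k)\ge V(x^{k-1})$, which is true for $k=0$. Put $v=x^k-x^{k-1}$ and $y=x^k+\beta_k'v$. By convexity,

$$V(y)\ge V(x^k)+\beta_k'\big(V(x^k)-V(x^{k-1})\big)\ge V(x^k).$$

Take $p\in\partial V(y)$ orthogonal to $\nabla f(y)$. Then

$$(1+\beta_k')\langle p,v\rangle\ge V(y)-V(x^{k-1})\ge0.$$

Therefore

$$V(x^{k+1})\ge V(y)+\langle p,(\beta_k-\beta_k')v-\alpha_k\nabla f(y)\rangle\ge V(x^k).$$

By induction, $\|x^k\|\ge V(x^k)\ge V(x^0)$. The remaining assertions follow from Theorem 4.3(i). □

The parameters in Theorem 4.4 may be chosen with complete knowledge of $f$. In particular, the theorem covers exact linesearches, backtracking rules, and adaptive, random, long or negative stepsizes.

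**Corollary 4.5.** *Let $(\alpha_k)$ and $(\beta_k)$ be fixed real sequences, and let $\beta_k'=\beta_k$. Suppose that (4.6) converges strongly to a minimizer, from every starting point, for every convex function on $\ell^2$ that has a minimizer and a $1$-Lipschitz gradient. Then $\beta_k<0$ for infinitely many $k$.*

*Proof.* Suppose that $\beta_k\ge0$ for $k\ge K$. Take $f$ and $V$ from Theorem 4.3, and put $x^0=e_0-e_1$. Let

$$U=\{re_0+te_1:r>0>t\},\qquad v=(\sin\varphi_0)e_0-(\cos\varphi_0)e_1.$$

On $U$, we have $f_0=0$ and $b_n=0$ for $n\ge1$, and $\omega_*=\bar\omega$ in the first block. So $\nabla f$ is a multiple of $v$ there. On $U$, the function $V$ is a positive multiple of $(r\cos\varphi_0+t\sin\varphi_0)_+$. Hence it is a positive constant on $U\cap(x^0+\mathbb Rv)$.

Run (4.6) for $\mu f$ with $\mu\in(0,1]$. For small $\mu$, all iterates and extrapolated points up to index $K$ stay close to $x^0$, and by induction they lie in $U\cap(x^0+\mathbb Rv)$. Thus $V(x^K)=V(x^{K-1})>0$. The proof of Theorem 4.4 applies from index $K$ and gives $\inf_{k\ge K}\|x^k\|>0$, a contradiction. □

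Sequences as in Corollary 4.5 do exist, even with all $\alpha_k>0$. They are given by Theorem 3.2 with $T=I-\nabla f$ and $\lambda_{2n}=(n+1)^{-2}$.

## 5 Conclusions

Strong convergence of the forward-backward algorithm does not require a hybrid projection or a viscosity term. The relaxed inertial scheme is enough, provided that its inertial parameters may be negative. For solvable problems, this holds with fixed parameters when the gradient is Lipschitz. It holds almost surely, with a linesearch, when the gradient is merely continuous on the whole space. With nonnegative inertia, no real stepsizes can guarantee strong convergence.

Our algorithms use zero or summable relaxations at every second step. We do not know whether some real sequence $(\beta_k)$ gives strong convergence for all averaged mappings when $\lambda_k=1$ for every $k$.
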